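# Outliers Make Extreme Compressive Covariance Estimation Exponentially Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a Gaussian covariance matrix can be estimated from one random $m$-dimensional projection of each of $n$ vectors in $\mathbb R^d$, when a fraction $\varepsilon$ of the vectors are outliers generated without knowledge of the projections. Compression alone is known to cost a factor $d^2/m^2$ in sample size, and outliers alone add $O(\varepsilon)$ to the spectral norm error. Together they are shown to be far more expensive. For $m\le d^{0.99}$ and all $n$ and $\varepsilon$, the minimax error is, up to universal constants,
$$\min\left\{1,\ \sqrt{\frac{d^3}{nm^2}}+\frac dm\Big(\frac{\varepsilon^2d}{n}\Big)^{1/4}+\frac{\varepsilon d}{L(m+L)}+\varepsilon\right\},\qquad L=\log(e+n\varepsilon^2).$$
The lower bound holds for every $m$ and every non-adaptive measurement design. It implies that error $O(\varepsilon)$ requires a sample size exponential in $\min\{d/m,\sqrt d\}$. The upper bound comes from an unbiased estimate of a radially filtered characteristic function. Consequences for subspace learning are also given.

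## 1 Introduction

A covariance matrix is often the only summary of a data set that later analysis uses, and in sensor networks it may have to be estimated from a few linear measurements of each vector. Azizyan, Krishnamurthy and Singh [1] showed that this is possible without structural assumptions. If each of $n$ Gaussian vectors in $\mathbb R^d$ is seen through its own random $m$-dimensional projection, the minimax spectral norm error is $\sqrt{d^3/(nm^2)}$, up to logarithms. Compression can thus be repaid with $d^2/m^2$ times as many samples, even when $m=1$.

In this paper we ask how far that guarantee can be strengthened to tolerate outliers. We use Huber's model [10], in which each vector is replaced with probability $\varepsilon$ by a draw from an arbitrary distribution. For fully observed vectors the minimax error is then $\sqrt{d/n}+\varepsilon$ [4].

One might expect the compressed rate to be $\sqrt{d^3/(nm^2)}+\varepsilon$. The outliers do not see the projections. Moreover, the law of a random projection determines the law of the data, so nothing is lost as $n\to\infty$.

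We show that this limit is approached extremely slowly. At polynomial sample sizes, compression amplifies the effect of outliers by $d/m$, up to logarithms. For example, take $m=1$ and a small constant $\varepsilon$. A small constant error needs order $d$ samples with outliers alone and roughly $d^3$ with compression alone. With both it needs $e^{\Theta(\sqrt d)}$.

The first part of the paper constructs an estimator. For a suitable bounded radial filter $h$, one compressed observation of any vector $x$ gives an unbiased estimate of $\cos(\omega^Tx)h(x)$. Variance $e^{O(k)}$ buys all frequencies with $\|\omega\|^2\lesssim k(m+k)/d$. Outliers move the mean of this bounded function by $O(\varepsilon)$, so higher frequencies give smaller bias. A pilot step finds a low-dimensional subspace outside which the outliers do little harm, and the expensive frequencies are used only inside it.

The second part proves lower bounds. A random projection contracts the $j$th Hermite coefficient of a one-dimensional perturbation according to the $j$th moment of a Beta distribution. The strong data-processing inequality of [1] corresponds to $j=2$. Outliers can cancel the first $k$ coefficients of a change in covariance, and very little of the remainder survives compression.

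The model is specified next, and Section 2 reviews earlier work. Sections 3 and 4 give the estimator and its guarantees, and Section 5 gives the lower bounds. Section 6 contains the proofs, with technical lemmas proved in the appendix. Section 7 lists what remains open.

### 1.1 Setup

Fix $1\le m\le d$, $n\ge2$ and $\varepsilon\in[0,1/2]$. Let $\Theta=\{\Sigma:0\preceq\Sigma\preceq I_d\}$; a general bound on $\|\Sigma\|$ only rescales the errors. A *model* is a pair $(\Sigma,Q)$, where $\Sigma\in\Theta$ and $Q$ is any distribution on $\mathbb R^d$. The vectors $x_1,\dots,x_n$ are independent draws from
$$P=(1-\varepsilon)\mathcal N(0,\Sigma)+\varepsilon Q .$$
We observe $(A_t,A_t^Tx_t)$. The $A_t\in\mathbb R^{d\times m}$ are independent, uniformly random matrices with orthonormal columns, independent of the data.

The *minimax error* $\mathcal R_n$ is the infimum of all $\alpha$ for which some possibly randomized estimator satisfies $\mathbb P(\|\hat\Sigma-\Sigma\|>\alpha)\le1/4$ in every model. We write
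$$N=\frac{n\varepsilon^2}{d},\qquad L=\log(e+n\varepsilon^2),\qquad L'=\log\Big(e+\frac{n\varepsilon^2}{m}\Big),$$
$$r(\ell)=\min\left\{1,\ \sqrt{\frac{d^3}{nm^2}}+\frac dm\Big(\frac{\varepsilon^2d}{n}\Big)^{1/4}+\frac{\varepsilon d}{\ell(m+\ell)}+\varepsilon\right\}.$$
For $\varepsilon>0$, the first two terms of the sum equal $(\varepsilon d/m)N^{-1/2}$ and $(\varepsilon d/m)N^{-1/4}$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\Pi_F$ is the orthogonal projection onto a subspace $F$, and $\mathbb E_\Sigma$ is expectation under $\mathcal N(0,\Sigma)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2 Related Work

The measurement model and its rate without outliers are due to [1], following [12]. Later work treats other random measurement matrices [16] and adaptive measurements for the leading eigenvector [17]. These papers do not consider contamination. Without compression, Chen, Gao and Ren [4] found the rate $\sqrt{d/n}+\varepsilon$. To our knowledge, the best lower bound previously available for our problem was the larger of the bounds in [1] and [4].

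Outliers have been studied together with other information constraints. Under local privacy, corruption *after* privatization can be amplified by the dimension [5]. For contamination *before* privatization, which is the analogue of our setting, Li, Berrett and Yu [14] find that the two costs separate in each problem they study. Our results show that they do not separate for random projections. Hu and Reingold [9] study robust mean estimation from incomplete vectors. Verchand et al. [19] obtain logarithmic rates for covariance estimation when data are missing not at random.

The closest work in technique concerns mean-shift contamination, where outliers are assumed to carry the same Gaussian noise as the inliers. Characteristic function estimators for that model appear in [2, 11], and the univariate variance rate is $\varepsilon/\log(e+n\varepsilon^2)$ when $n\varepsilon^2\ge1$ [6, 11]. This phenomenon accounts for one factor of $L$ in our rate. Diakonikolas, Iakovidis, Kane and Pittas [7] estimate a multivariate mean in that model by reducing the dimension with a reweighted second moment and then running an expensive estimator. Our two-step plan follows theirs. Our outliers, however, are arbitrary. The noise that a projection adds to an outlier depends on its unknown norm, and the filter of Section 3 is designed to handle this.

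Our lower bounds use the hidden-direction distributions of Diakonikolas, Kane and Stewart [8], including their idea of matching three moments for robust covariance estimation. They prove statistical query lower bounds; after compression, the bounds become information-theoretic. Moment matching through polynomial duality is a standard device [13, 3].

## 3 The Covariance Estimator

The estimator of [1] is unbiased for $xx^T$, so a single outlier can move it arbitrarily far. We instead build unbiased estimates of bounded functions of $x$.

For an integer $k\ge1$, define
$$p_k(q)=\sum_{j=k+1}^{2k}\Big(\frac jk-1\Big)^2\binom{2k}{j}q^j(1-q)^{2k-j},\qquad h_k(x)=p_k\big(e^{-\|x\|^2/(\kappa d)}\big),$$
where $\kappa\ge1$ is the universal constant fixed in Lemma 11. The filter $h_k$ takes values in $[0,1]$ and is close to $1$ on typical inliers. The polynomial $p_k$ contains no power of $q$ below $k+1$, which is what makes high frequencies accessible.

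**Proposition 1 (Filtered Characteristic Function).** *Suppose $\|\omega\|^2\le k(m+k)/(5\kappa d)$. From $(A,A^Tx)$ and auxiliary randomness one can compute a statistic $T_{k,\omega}$ such that, for every fixed $x\in\mathbb R^d$,*
$$\mathbb E\,T_{k,\omega}=\cos(\omega^Tx)\,h_k(x),\qquad \big(\mathbb E\,T_{k,\omega}^2\big)^{1/2}\le15^k .$$

We use these statistics to check candidate models. For a subspace $F$ of dimension $D\ge1$, fix an orthonormal basis. Let $V(F)$ consist of the vectors in $F$ of norm at most $2$ whose coordinates are integer multiples of $1/(100\sqrt D)$. Set
$$\xi_k^2=\frac{1}{320\kappa}\min\Big\{1,\frac{k(m+k)}{d}\Big\},$$
$$\Omega(k,F)=\{\xi_k(au+bv):u,v\in V(F),\ a,b\in\{0,\pm1,\pm2\}\}.$$
These frequencies have norm at most $8\xi_k$, so Proposition 1 applies to them.

From $\lfloor n/2\rfloor$ observations, compute the median-of-means estimate $\hat\psi(\omega)$ of $\mathbb E\,T_{k,\omega}$ for each $\omega\in\Omega(k,F)$. A model with data distribution $P'$ *passes the $(k,F)$-check* if
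$$\max_{\omega\in\Omega(k,F)}\big|\mathbb E_{P'}[\cos(\omega^Tx)h_k(x)]-\hat\psi(\omega)\big|\le\tau(k,F):=C_1 15^k\sqrt{D/n}.$$
The number of blocks and the constant $C_1$ are chosen in Section 6.3 so that the true model passes with probability at least $7/8$.

The estimator has three steps.

1. If $1\le N\le d/m$, run the $(1,\mathbb R^d)$-check on the first half of the data and select a pilot model $(\Sigma^\circ,Q^\circ)$ that passes. Let $F$ be spanned by the top $\lceil m\sqrt N\rceil\le d$ eigenvectors of
$$B=\xi_1^2\,\mathbb E_{Q^\circ}[xx^Th_1(x)].$$
For all other values of $N$, set $F=\mathbb R^d$.
2. Run the $(k,F)$-check on the second half, with $k=1$ if $N<1$ and $k=\lceil L'/12\rceil$ otherwise.
3. Output the covariance $\hat\Sigma$ of any model that passes every check that was run.

If a required model does not exist, output $0$. Rounding the finitely many values $\hat\psi(\omega)$ to a fine grid, at the cost of enlarging $C_1$, makes the selections measurable.

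## 4 Upper Bounds and Consequences

**Theorem 2 (Spectral Upper Bound).** *In every model, with probability at least $3/4$,*
$$\|\hat\Sigma-\Sigma\|\le C\,r(L').$$

To express this as a sample size, define for a target error $\alpha$
$$J(\alpha)=\min\Big\{\frac{\varepsilon d}{\alpha m},\ \sqrt{\frac{\varepsilon d}{\alpha}}\Big\}.$$

**Corollary 3 (Sufficient Sample Size).** *If $\alpha\ge C\varepsilon$, $J(\alpha)\ge1$ and $n\ge d\varepsilon^{-2}e^{CJ(\alpha)}$, then $\mathcal R_n\le\alpha$.*

Some remarks help to interpret these bounds.

1. At $\varepsilon=0$ the bound is the rate of [1], and at $m=d$ it is the rate of [4].
2. As $n$ grows, the bound passes through up to four regimes. It falls as $n^{-1/2}$ until $N=1$, where it has order $\varepsilon d/m$. It then falls as $n^{-1/4}$ over a polylogarithmic range of $N$. After that it falls as $1/L$ when $L\le m$, and as $1/L^2$ when $L\ge m$. It reaches the floor $\varepsilon$ when $L(m+L)$ has order $d$.
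3. The estimator uses upper bounds on $\varepsilon$ and $\|\Sigma\|$. It is not computationally efficient.

### 4.1 Guarantees for Subspace Learning

Suppose the two largest eigenvalues of $\Sigma$ differ by at least $\Gamma$. Let $\Pi$ and $\hat\Pi$ project onto the leading eigenvectors of $\Sigma$ and $\hat\Sigma$. The Davis–Kahan bound $\|\hat\Pi-\Pi\|\le2\|\hat\Sigma-\Sigma\|/\Gamma$ [20] gives the following.

**Corollary 4 (Subspace Learning).** *With probability at least $3/4$, $\|\hat\Pi-\Pi\|\le C\,r(L')/\Gamma$.*

## 5 Lower Bounds

The lower bounds do not rely on the projections being uniform. A *non-adaptive design* is any sequence of $d\times m$ matrices $A_1,\dots,A_n$, with any joint distribution, that is independent of the data. Throughout this section $d\ge d_0$, a universal constant.

**Theorem 5 (Spectral Lower Bound).** *For every non-adaptive design and every estimator, there is a model in which*
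$$\mathbb P\big(\|\hat\Sigma-\Sigma\|\ge c\,r(L)\big)\ge3/8 .$$

Theorems 2 and 5 differ only in the argument of a logarithm.

**Corollary 6 (Minimax Rate).** *If $m\le d^{0.99}$, or $n\varepsilon^2\le d$, or $n\varepsilon^2\ge d^{1.01}$, then*
$$c\,r(L)\le\mathcal R_n\le C\,r(L).$$
*In all remaining cases the two bounds are within a factor $C\log d$.*

**Corollary 7 (Necessary Sample Size).** *If $\alpha\le c$ and $J(\alpha)\ge C$, then every non-adaptive design needs $n\ge\varepsilon^{-2}e^{cJ(\alpha)}$ to achieve error $\alpha$ with probability $3/4$.*

So the exponent in Corollary 3 is correct. For $\alpha$ of order $\varepsilon$, it has order $\min\{d/m,\sqrt d\}$. When $\varepsilon\ge1/\mathrm{poly}(d)$, polynomially many samples give the uncompressed error $O(\varepsilon)$ exactly when $m\gtrsim d/\log d$.

The logarithmic term also limits subspace learning.

**Proposition 8 (Subspace Lower Bound).** *Let $0<\Gamma\le1/4$. For every non-adaptive design and every estimator $\hat\Pi$, there is a model with eigengap at least $\Gamma$ in which, with probability at least $3/8$,*
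$$\|\hat\Pi-\Pi\|\ge c\min\Big\{1,\frac{\varepsilon d}{\Gamma L(m+L)}\Big\}.$$

For uniform projections, the two-point construction behind the term $\varepsilon d/(L(m+L))$ can be placed along a coordinate axis. That term, truncated at a constant, is therefore also a lower bound in the entrywise norm.

This separates random projections from missing data, which have the same effective sample size without outliers [1]. If $m\ge2$ random coordinates are revealed instead, averages of $\cos(x(i)\pm x(j))$ and $\cos x(i)$ estimate every entry to within $O(\varepsilon)$ from $\mathrm{poly}(d)/\varepsilon^2$ samples.

## 6 Proofs

We first collect tools, then prove the upper bounds and the lower bounds. Lemmas 9–13 are proved in the appendix.

### 6.1 Preliminary Tools

*Beta moments* [1]. If $A\in\mathbb R^{d\times m}$ has orthonormal columns and $v$ is a uniform unit vector, then
$$b_j:=\mathbb E\|A^Tv\|^{2j}=\prod_{i=0}^{j-1}\frac{m+2i}{d+2i}.$$
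The sequence $b_j$ is nonincreasing. Using $j!\ge(j/e)^j$,
$$b_2\le\frac{3m^2}{d^2},\qquad b_4\le\frac{105m^4}{d^4},\qquad \frac{b_j}{j!}\le\Big(\frac{e(m+2j)}{jd}\Big)^j.\tag{1}$$

*Median of means* [15]. Take $n'$ independent copies of a variable with variance at most $s^2$, and $b=\lceil8\log(1/p)\rceil\le n'$ blocks. The median of the block means has error at most $Cs\sqrt{b/n'}$ with probability at least $1-p$.

*Testing bounds* [18]. If two laws have Kullback–Leibler divergence at most $1/8$, every test errs with probability at least $3/8$ under one of them. If $M\ge16$ laws each have divergence at most $\frac14\log M$ from a common law, every test among them errs with probability at least $1/2$ under one of them.

**Lemma 9 (Filter).** *On $[0,1]$ we have $0\le p_k\le1$, $|p_k'|\le4$ and $|p_k''|\le8$, and $p_k(1)=1$. Moreover $p_k(q)=\sum_{j=k+1}^{2k}\beta_jq^j$ with $\sum_j|\beta_j|\le9^k$.*

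**Lemma 10 (Grids).** *We have $|V(F)|\le e^{CD}$, and each unit vector in $F$ is within $1/100$ of $V(F)$. For each $B\succeq0$ and each unit $v_0\in\mathbb R^d$, some $v\in V(\mathbb R^d)$ satisfies*
$$\|v-v_0\|\le1/100,\qquad v^TBv\le v_0^TBv_0+\operatorname{tr}(B)/d.$$

### 6.2 Proof of Proposition 1

Let $S$ be the square root of an independent $m\times m$ Wishart matrix with $d$ degrees of freedom. By the polar decomposition, $G=AS$ has independent standard Gaussian entries. We know both $G$ and $G^Tx=SA^Tx$.

**Claim.** Let $v$ be a unit vector and let $\theta\ge0$ satisfy $\theta^2\le(m+k)/10$. There are a vector $a$ in the column span of $G$ and a weight $W\ge0$, both functions of $G$, such that $\mathbb EW=1$, $\mathbb EW^2\le e^k$, and $a\sim\mathcal N(\theta v,I)$ under the measure reweighted by $W$.

Let $g_1$ be the first column of $G$. If $\theta^2\le k$, take $a=g_1$ and $W=\exp(\theta v^Tg_1-\theta^2/2)$. Then $\mathbb EW^2=e^{\theta^2}\le e^k$.

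Now suppose $\theta^2>k$. Then $9\theta^2<m$, so $m\ge10$ and $\theta^2\le(m-1)/8$. Let $G'$ consist of the other $m-1$ columns, and put $Z=G'^Tv$. By Cantelli's inequality, the event $\mathcal E=\{\|Z\|^2\ge(m-1)/2\}$ has probability at least $1/2$.

On $\mathcal E$ we have $\theta\le\|Z\|/2$. We can therefore choose $w=w(Z)\in\mathbb R^{m-1}$ with $\|w\|=1/2$ and $w^TZ=\theta$. Put $w=0$ off $\mathcal E$. The matrix $(I-vv^T)G'$ is independent of $Z$, so conditionally on $\mathcal E$,
$$G'w\sim\mathcal N\big(\theta v,\tfrac14(I-vv^T)\big).$$
Let $\Lambda$ be the density ratio of $\mathcal N(0,4/3)$ to $\mathcal N(0,1)$, evaluated at $v^Tg_1$. Then $\mathbb E\Lambda^2=3/\sqrt8$. After reweighting by $\Lambda$, the vector $\frac{\sqrt3}{2}g_1$ is centered Gaussian with covariance $\frac34(I-vv^T)+vv^T$. Take
$$a=G'w+\tfrac{\sqrt3}{2}g_1,\qquad W=\Lambda\mathbf 1_{\mathcal E}/\mathbb P(\mathcal E).$$
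The two covariances add to $I$, and $\mathbb EW^2\le6/\sqrt8\le e^k$. This proves the claim.

Since $a$ is in the column span of $G$, we can compute $a^Tx$. For every real $t$,
$$\mathbb E[W\cos(t\,a^Tx)]=\cos(t\theta\,v^Tx)\,e^{-t^2\|x\|^2/2}.\tag{2}$$
Write $\omega=\|\omega\|v$. For $k<j\le2k$, put $t_j=\sqrt{2j/(\kappa d)}$ and $\theta_j=\|\omega\|/t_j$. Because $j>k$,
$$\theta_j^2\le\frac{\|\omega\|^2\kappa d}{2k}\le\frac{m+k}{10}.$$
Let $(a_j,W_j)$ be given by the claim for $\theta_j$, and define
$$T_{k,\omega}=\sum_{j=k+1}^{2k}\beta_jW_j\cos(t_ja_j^Tx).$$
By (2), its mean is $\cos(\omega^Tx)\sum_j\beta_je^{-j\|x\|^2/(\kappa d)}=\cos(\omega^Tx)h_k(x)$. By Minkowski's inequality and Lemma 9, its $L^2$ norm is at most $9^ke^{k/2}\le15^k$. ∎

### 6.3 Upper Bounds

For a given $k$, write
$$f_{uv}(x)=\sin(\xi_ku^Tx)\sin(\xi_kv^Tx).$$
The next lemma says that the filtered mean of $f_{uv}$ is nearly linear in the covariance, uniformly in $k$.

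**Lemma 11 (Linearization).** *There is a universal $\kappa\ge1$ for which the following holds. Let $k\ge1$, $\|u\|,\|v\|\le2$, $\Sigma,\Sigma'\in\Theta$ and $\Delta=\Sigma'-\Sigma$. Then*
$$\big|\mathbb E_{\Sigma'}[f_{uv}h_k]-\mathbb E_\Sigma[f_{uv}h_k]-\xi_k^2u^T\Delta v\big|\le\xi_k^2\|\Delta\|/100,\tag{3}$$
$$\big|\mathbb E_{\Sigma'}[f_{uv}^2h_k]-\mathbb E_\Sigma[f_{uv}^2h_k]\big|\le C\xi_k^4\|\Delta\|.\tag{4}$$

**Proof of Theorem 2.**

*The true model passes.* By Lemma 10, $\log|\Omega(k,F)|\le CD$. Apply median of means with $p=1/(8|\Omega(k,F)|)$, which uses at most $CD$ blocks. If there are more blocks than observations, use the estimate $0$, whose error is at most $1$. By Proposition 1 and a union bound, the true model passes a check with probability at least $7/8$ when $C_1$ is large enough.

For the second check, this holds conditionally on the first half of the data. So the true model passes all checks with probability at least $3/4$. We work on this event.

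*Comparing two models that pass a check.* Suppose $(\Sigma_1,Q_1)$ and $(\Sigma_2,Q_2)$ pass the $(k,F)$-check with tolerance $\tau$. Let $\Delta=\Sigma_2-\Sigma_1$ and $u,v\in V(F)$.

By the product formulas for sine and cosine, both $f_{uv}$ and $f_{uv}^2$ are combinations of functions $\cos(\omega^Tx)$ with $\omega\in\Omega(k,F)$. In each case the absolute values of the coefficients sum to at most $1$. The means of $f_{uv}h_k$ in the two models therefore differ by at most $2\tau$, and so do the means of $f_{uv}^2h_k$.

Using (3) and $1-\varepsilon\ge1/2$,
$$|u^T\Delta v|\le\frac{\|\Delta\|}{100}+\frac{2}{\xi_k^2}\Big(2\tau+\varepsilon\big|\mathbb E_{Q_1}[f_{uv}h_k]\big|+\varepsilon\big|\mathbb E_{Q_2}[f_{uv}h_k]\big|\Big).\tag{5}$$
Moving two unit vectors by $1/100$ each changes the bilinear form by at most $3\|\Delta\|/100$. Since $|f_{uv}h_k|\le1$, we obtain
$$\|\Pi_F\Delta\Pi_F\|\le\frac{\|\Delta\|}{25}+\frac{4(\tau+\varepsilon)}{\xi_k^2}.\tag{6}$$

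From now on let $\Delta=\hat\Sigma-\Sigma$, and let $(\hat\Sigma,\hat Q)$ be the selected model. Both matrices lie in $\Theta$, so $\|\Delta\|\le1$. Also, $\xi_1^2$ has order $m/d$.

If $N<1$, then $k=1$, $F=\mathbb R^d$ and $\varepsilon\le\sqrt{d/n}$. Inequality (6) gives $\|\Delta\|\le C(d/m)\sqrt{d/n}$, as required. Assume henceforth that $N\ge1$.

*The error inside $F$.* Put $H=n\varepsilon^2/m=Nd/m\ge N$. We claim that
$$\frac{D}{n\varepsilon^2}\le2H^{-1/2}.$$
If $N\le d/m$, this follows from $D\le2m\sqrt N\le 2m\sqrt H$. If $N>d/m$, the left side is $1/N$ and $H\le N^2$.

The choice of $k$ gives $15^k\le15(e+H)^{1/4}$. Hence $\tau(k,F)\le C\varepsilon$, and (6) yields
$$\|\Pi_F\Delta\Pi_F\|\le\frac{\|\Delta\|}{25}+C\varepsilon\Big(1+\frac{d}{L'(m+L')}\Big).\tag{7}$$
This finishes the proof when $F=\mathbb R^d$.

*The error outside $F$.* Now let $1\le N\le d/m$, and put $\delta=N^{-1/4}$. In this step we use only the first check, so $f_{uv}$ is defined with $\xi_1$. Its tolerance $\tau_1$ and its frequency satisfy
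$$\tau_1\le C\varepsilon\delta^2,\qquad \xi_1^2\le m/d\le\delta^2.$$
Since $h_1(x)=e^{-2\|x\|^2/(\kappa d)}$, we have $\|x\|^2h_1(x)\le\kappa d$. Thus $\operatorname{tr}B\le\xi_1^2\kappa d\le m$.

Take any unit $v_0\in F^\perp$. Then $v_0^TBv_0\le\operatorname{tr}(B)/D\le\delta^2$. By Lemma 10, some $v\in V(\mathbb R^d)$ within $1/100$ of $v_0$ has $v^TBv\le2\delta^2$. As $f_{uv}(x)^2\le\xi_1^2(v^Tx)^2$, every $u\in V(\mathbb R^d)$ satisfies
$$\mathbb E_{Q^\circ}[f_{uv}^2h_1]\le v^TBv\le2\delta^2 .$$

This bound transfers to any model $(\Sigma',Q')$ that passes the first check. Inequality (6), applied to that check, gives $\|\Sigma'-\Sigma^\circ\|\le C\varepsilon/\xi_1^2$. Comparing the means of $f_{uv}^2h_1$ and using (4),
$$\varepsilon\,\mathbb E_{Q'}[f_{uv}^2h_1]\le\varepsilon\,\mathbb E_{Q^\circ}[f_{uv}^2h_1]+2\tau_1+C\xi_1^2\varepsilon\le C\varepsilon\delta^2 .$$
By Cauchy–Schwarz and $0\le h_1\le1$, we get $|\mathbb E_{Q'}[f_{uv}h_1]|\le C\delta$.

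Apply this with $Q'=Q$ and $Q'=\hat Q$ in (5). Since $u$ can approximate any unit vector and $v_0\in F^\perp$ was arbitrary,
$$\|\Delta\Pi_{F^\perp}\|\le\frac{\|\Delta\|}{25}+C\,\frac{\varepsilon d}{m}N^{-1/4}.\tag{8}$$
By symmetry of $\Delta$, we have $\|\Delta\|\le\|\Pi_F\Delta\Pi_F\|+2\|\Delta\Pi_{F^\perp}\|$. Substituting (7) and (8) and rearranging proves the theorem. ∎

**Proof of Corollary 3.** Write $J=J(\alpha)$ and suppose $N\ge e^{C_2J}$ with $C_2\ge1$. The definition of $J$ gives $\varepsilon d/(\alpha m)\le J^2$ and $J(m+J)\ge\varepsilon d/\alpha$. The first two terms of $r(L')$ thus sum to at most $2\alpha J^2e^{-C_2J/4}$. Since $L'\ge C_2J$, the third is at most $\alpha/C_2$. Taking $C_2$ and $\alpha/\varepsilon$ large enough makes the bound of Theorem 2 at most $\alpha$. ∎

### 6.4 Lower Bounds

For a law $\mu$ on $\mathbb R$ and a unit vector $v$, let $P_{\mu,v}$ be the law of $\zeta v+(I-vv^T)z$, where $\zeta\sim\mu$ and $z\sim\mathcal N(0,I)$ are independent. Define the Hermite coefficients $\hat\mu_j$ by
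$$\mathbb E\,e^{t\zeta-t^2/2}=\sum_{j\ge0}\hat\mu_j\frac{t^j}{j!}.$$
If $\mu=\mathcal N(0,1)*\nu$, then $\hat\mu_j$ is the $j$th moment of $\nu$. If $\mu=\mathcal N(0,1\pm\gamma)$, the odd coefficients vanish and $\hat\mu_{2i}=(2i-1)!!\,(\pm\gamma)^i$, so that
$$\hat\mu_j^2/j!\le\gamma^j.\tag{9}$$

**Lemma 12 (Contraction of All Orders).** *Let $\mu$ and $\mu'$ be mixtures of normal laws with bounded means and variances in $[1/2,3/2]$, and suppose $\mu'\ge\frac12\mathcal N(0,1)$. Fix $A\in\mathbb R^{d\times m}$ with orthonormal columns, and let $v$ be a uniform unit vector. Writing $A^TP$ for the law of $A^Tx$ under $P$,*
$$\mathbb E_v\,KL\big(A^TP_{\mu,v}\,\|\,A^TP_{\mu',v}\big)\le\mathcal K(\mu,\mu'):=2\sum_{j\ge1}\frac{(\hat\mu_j-\hat\mu'_j)^2}{j!}\,b_j .$$

**Lemma 13 (Moment Matching).** *Let $k\ge1$, $R>0$ and $0<\gamma\le\varepsilon R^2/(8k^2)$. There is a signed measure $\sigma$ on $[-R,R]$ with $|\sigma|(\mathbb R)\le\varepsilon$ such that*
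$$\int p\,d\sigma=\mathbb E\,p(\sqrt\gamma\,g)-p(0),\qquad g\sim\mathcal N(0,1),$$
*for every polynomial $p$ of degree at most $k$.*

**Proof of Theorem 5.** We may assume that each $A_t$ has orthonormal columns, since passing to an orthonormal basis of an $m$-dimensional space containing its range loses no information. Our constructions have $\Sigma\preceq2I$. Dividing the data by $\sqrt2$ puts them in $\Theta$ and halves all separations.

Rotate all hypotheses by one uniformly random orthogonal matrix, and reveal that matrix to the estimator. Given the rotation and the design, the observations are independent. By Lemma 12, the divergence between the full experiments for $P_{\mu,v}$ and $P_{\mu',v}$ is at most $n\mathcal K(\mu,\mu')$. A failure probability attained on average over rotations is attained for some rotation.

It suffices to treat the four terms of $r(L)$ separately, each truncated at $1$. For the first two, let $v$ range over $M\ge e^{cd}\ge16$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Independent uniform vectors provide such a set, by a union bound. The matrices $I-\gamma vv^T$ are then $\gamma/2$-separated. We take $\mu'=\mathcal N(0,1)$, so that $P_{\mu',v}$ does not depend on $v$. If $n\mathcal K\le\frac14\log M$, the testing bound forces error at least $\gamma/4$ with probability at least $1/2$.

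*The first term.* This is the construction of [1]. Take $\mu=\mathcal N(0,1-\gamma)$ with $\gamma\le1/4$. By (1) and (9), $\mathcal K\le8\gamma^2m^2/d^2$. We may therefore take $\gamma=c\min\{1,\sqrt{d^3/(nm^2)}\}$.

*The second term.* If $N<1$, it is dominated by the first. Otherwise take
$$\mu=(1-\varepsilon)\mathcal N(0,1-\gamma)+\tfrac\varepsilon2\mathcal N(s,1)+\tfrac\varepsilon2\mathcal N(-s,1),\qquad \varepsilon s^2=(1-\varepsilon)\gamma .$$
Then $P_{\mu,v}$ is a contamination of $\mathcal N(0,I-\gamma vv^T)$, and $\hat\mu_1=\hat\mu_2=\hat\mu_3=0$.

Let $\gamma=c_1\min\{1,(\varepsilon d/m)N^{-1/4}\}$ and $\lambda=\gamma m/(\varepsilon d)\le c_1N^{-1/4}$. Use (1), (9) and $(m+2j)/j\le3m$. For $c_1\le1/(6e)$ this gives
$$\mathcal K\le4\sum_{j\ge4}\Big(\gamma^jb_j+\varepsilon^2\frac{s^{2j}b_j}{j!}\Big)\le C\varepsilon^4\lambda^4+4\varepsilon^2\sum_{j\ge4}(3e\lambda)^j\le C\varepsilon^2\lambda^4 .$$
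Hence $n\mathcal K\le Cc_1^4d\le\frac14\log M$ when $c_1$ is small.

*The third term.* Assume $\varepsilon>0$, and set
$$k=\lceil L\rceil+5,\qquad R^2=\frac{kd}{4e(m+2k)},\qquad \gamma=\min\Big\{\frac14,\frac{\varepsilon R^2}{8k^2}\Big\}.$$
Then $c\min\{1,\varepsilon d/(L(m+L))\}\le\gamma\le\varepsilon d/m$.

Let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition of the measure from Lemma 13. Taking $p=1$ shows that its two parts have equal mass, which is at most $\varepsilon/2$. With $\varepsilon_0=\varepsilon-(1-\varepsilon)\sigma_+(\mathbb R)\ge0$, define the probability measures
$$\mu=\mathcal N(0,1)*\big[(1-\varepsilon)\mathcal N(0,\gamma)+(1-\varepsilon)\sigma_-+\varepsilon_0\delta_0\big],$$
$$\mu'=\mathcal N(0,1)*\big[(1-\varepsilon)\delta_0+(1-\varepsilon)\sigma_++\varepsilon_0\delta_0\big],$$
where $\delta_0$ is the point mass at zero. The laws $P_{\mu,v}$ and $P_{\mu',v}$ are contaminations of $\mathcal N(0,I+\gamma vv^T)$ and $\mathcal N(0,I)$ respectively.

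By construction, $\hat\mu_j=\hat\mu'_j$ for $j\le k$. For $j>k$, (9) gives
$$\frac{(\hat\mu_j-\hat\mu'_j)^2}{j!}\le2\gamma^j+\frac{2\varepsilon^2R^{2j}}{j!}.$$
For these $j$ we have $\gamma^jb_j\le\gamma^2b_24^{2-j}\le48\varepsilon^24^{-j}$. Since $(m+2j)/j$ decreases in $j$, (1) also gives $R^{2j}b_j/j!\le4^{-j}$. Therefore
$$n\mathcal K\le196\,n\varepsilon^2\sum_{j>k}4^{-j}\le66\,e^L4^{-k}\le\frac18 .$$
The two-point bound forces error at least $\gamma/2$ with probability at least $3/8$.

*The fourth term.* We use the standard argument of [4]. By Pinsker's inequality, the densities $q_0$ and $q_1$ of $\mathcal N(0,I)$ and $\mathcal N(0,I+\varepsilon vv^T)$ have total variation distance at most $\varepsilon$. So $(1-\varepsilon)\max\{q_0,q_1\}$ has mass at most $1$. Completing it to a probability measure gives a contamination of both Gaussians. The error is then at least $\varepsilon/2$ with probability at least $1/2$ in one of the two models. ∎

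**Proof of Corollaries 6 and 7.** If $N\le1$, the first term dominates both $r(L)$ and $r(L')$. If $N>1$, either of the other hypotheses of Corollary 6 gives $n\varepsilon^2/m\ge(n\varepsilon^2)^{1/101}$, and hence $L'\ge L/101$. In the remaining cases $L\le C\log d\le Cm$, so $r(L')\le CL\,r(L)$. This proves Corollary 6.

If error $\alpha\le c$ is achievable, Theorem 5 implies $L(m+L)\ge c\varepsilon d/\alpha$, and so $L\ge cJ(\alpha)$. Corollary 7 follows from $n\varepsilon^2=e^L-e$. ∎

**Proof of Proposition 8.** Start from the two hypotheses for the third term. Add an independent $\mathcal N(0,2\Gamma uu^T)$ vector to every sample, where $u$ is a unit vector at angle $\pi/4$ to $v$. This operation can be simulated on the compressed observations, so it does not increase the divergence.

The inlier covariances become $I+2\Gamma uu^T$ and $I+2\Gamma uu^T+\gamma vv^T$. Both are at most $2I$. A two-dimensional calculation shows that their eigengaps are $2\Gamma$ and $\sqrt{4\Gamma^2+\gamma^2}$. It also shows that their leading eigenvectors meet at angle
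$$\tfrac12\arctan\frac{\gamma}{2\Gamma}\ge c\min\{1,\gamma/\Gamma\}.$$
Halve the covariances and apply the two-point bound. ∎

## 7 Conclusions

We determined the minimax spectral norm error of compressive covariance estimation under contamination, up to constants, for $m\le d^{0.99}$ and every sample size. The effective sample size $nm^2/d^2$ describes the problem only until the error reaches $\varepsilon d/m$. Polynomially many further samples gain only logarithmic factors, under any non-adaptive design.

Three questions remain open. Our bounds can differ by a factor of up to $\log d$ when $m>d^{0.99}$ and $d<n\varepsilon^2<d^{1.01}$. We do not know whether the rate is attainable in polynomial time. Finally, the lower bounds do not cover measurements chosen in response to earlier observations.

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 9

The polynomial $p_k$ is the Bernstein polynomial of degree $2k$ for the function $(2q-1)_+^2$. On $[0,1]$ this function takes values in $[0,1]$, is $4$-Lipschitz, and has an $8$-Lipschitz derivative. Hence $0\le p_k\le1$ and $p_k(1)=1$.

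The first derivative of $p_k$ is $2k$ times an average of first differences of this function at spacing $1/(2k)$. The second is $2k(2k-1)$ times an average of second differences. This gives the bounds $4$ and $8$.

Every term of $p_k$ is divisible by $q^{k+1}$. Expanding the powers of $1-q$ gives $\sum_j|\beta_j|\le\sum_j\binom{2k}{j}2^{2k-j}\le9^k$. ∎

### A.2 Proof of Lemma 10

The cubes of side $1/(100\sqrt D)$ centered at the points of $V(F)$ have disjoint interiors and lie in the ball of radius $3$. That ball has volume at most $(3\sqrt{2\pi e/D})^D$, so $|V(F)|\le e^{CD}$.

Round each coordinate of a unit vector $v_0$ to an adjacent grid value, independently and without bias. The result $v$ is always within $1/100$ of $v_0$, so it lies in $V(F)$. When $F=\mathbb R^d$, its covariance is at most $I/d$. Thus $\mathbb E\,v^TBv\le v_0^TBv_0+\operatorname{tr}(B)/d$, and some outcome satisfies the same bound. ∎

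### A.3 Proof of Lemma 11

Write $f=f_{uv}$, $h=h_k$ and $\xi=\xi_k$, and note that $\xi^2\le1/\kappa$. In this proof the constants $C$ do not depend on $\kappa$.

Let $\mathcal D\phi=\operatorname{tr}(\Delta\nabla^2\phi)$. For smooth $\phi$ with bounded derivatives, Gaussian integration by parts gives the interpolation formula
$$\mathbb E_{\Sigma'}\phi-\mathbb E_\Sigma\phi=\frac12\int_0^1\mathbb E_{\Sigma+t\Delta}[\mathcal D\phi]\,dt.\tag{10}$$
Put $S=|u^Tx|+|v^Tx|$ and $w=\|x\|^2/d$. Under any centered Gaussian with covariance in $\Theta$, each fixed moment of $S$ and of $w$ is bounded by a universal constant.

By Lemma 9, the function $y\mapsto p_k(e^{-y})$ on $[0,\infty)$ equals $1$ at zero, and its first two derivatives are bounded by $4$ and $12$. Together with $|\operatorname{tr}\Delta|\le d\|\Delta\|$, this gives
$$|1-h|\le\frac{4w}{\kappa},\qquad\|\nabla h\|\le\frac{8\sqrt w}{\kappa},\qquad|\mathcal Dh|\le\frac{C(1+w)}{\kappa}\|\Delta\|.$$
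For $f$ we have $|f|\le\min\{1,\xi^2S^2\}$, $\|\nabla f\|\le2\xi^2S$, and
$$\mathcal Df=2\xi^2\cos(\xi u^Tx)\cos(\xi v^Tx)\,u^T\Delta v-\xi^2f\,(u^T\Delta u+v^T\Delta v).$$
Hence $|\mathcal Df|\le C\xi^2\|\Delta\|$ and $|\mathcal Df-2\xi^2u^T\Delta v|\le C\xi^4S^2\|\Delta\|$.

By the product rule,
$$\mathcal D(fh)-2\xi^2u^T\Delta v=(\mathcal Df-2\xi^2u^T\Delta v)-(1-h)\mathcal Df+2\nabla f^T\Delta\nabla h+f\,\mathcal Dh .$$
Each term on the right has expected absolute value at most $C\xi^2\|\Delta\|/\kappa$. By (10), inequality (3) holds once $\kappa$ is a large enough universal constant.

For (4), use $f^2\le\xi^4S^4$, $\|\nabla(f^2)\|\le4\xi^4S^3$ and
$$|\mathcal D(f^2)|=|2f\,\mathcal Df+2\nabla f^T\Delta\nabla f|\le C\xi^4S^2\|\Delta\|.$$
The product rule gives $\mathbb E|\mathcal D(f^2h)|\le C\xi^4\|\Delta\|$, and (10) completes the proof. ∎

### A.4 Proof of Lemma 12

Condition on $v$, and let $\rho=\|A^Tv\|$, which is positive almost surely. The vector $A^T(I-vv^T)z$ has covariance $I_m-(A^Tv)(A^Tv)^T$. So the component of $A^Tx$ along $A^Tv$ is distributed as
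$$Y=\rho\zeta+\sqrt{1-\rho^2}\,g,\qquad g\sim\mathcal N(0,1).$$
The remaining components are standard Gaussian and independent of $Y$ under both hypotheses.

Since $\mathbb Ee^{tY-t^2/2}=\mathbb Ee^{t\rho\zeta-t^2\rho^2/2}$, the Hermite coefficients of $Y$ are $\rho^j\hat\mu_j$ and $\rho^j\hat\mu'_j$ respectively. Let $q$ and $q'$ be the two densities of $Y$, and let $\varphi$ be the standard normal density. The assumptions give $q'\ge\varphi/2$ and $q/\varphi,\,q'/\varphi\in L^2(\varphi)$. Bounding the divergence by the $\chi^2$ divergence and applying Parseval's identity for Hermite polynomials,
$$KL(q\|q')\le\int\frac{(q-q')^2}{q'}\le2\int\frac{(q-q')^2}{\varphi}=2\sum_{j\ge1}\frac{\rho^{2j}(\hat\mu_j-\hat\mu'_j)^2}{j!}.$$
Averaging over $v$ proves the lemma. ∎

### A.5 Proof of Lemma 13

Let $p(s)=\sum_{j\le k}a_js^j$ satisfy $|p|\le1$ on $[-R,R]$. Bernstein's classical growth inequality states that $|p(Rz)|\le\max_\pm|z\pm\sqrt{z^2-1}|^k$ for all $z\in\mathbb C$. In particular,
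$$|p(Rz)|\le\big(|z|+\sqrt{1+|z|^2}\big)^k\le e^{k|z|}.$$
Cauchy's estimate on the circle $|z|=j/k$ gives $|a_j|\le(ek/(jR))^j$ for $j\ge1$. Using $(2i-1)!!\le(2i)^i$,
$$|\mathbb E\,p(\sqrt\gamma\,g)-p(0)|\le\sum_{i\ge1}|a_{2i}|(2i-1)!!\,\gamma^i\le\sum_{i\ge1}\Big(\frac{e^2k^2\gamma}{2iR^2}\Big)^i\le\sum_{i\ge1}\Big(\frac\varepsilon2\Big)^i\le\varepsilon .$$
So the functional $p\mapsto\mathbb E\,p(\sqrt\gamma\,g)-p(0)$ has norm at most $\varepsilon$ on the polynomials of degree at most $k$, viewed as a subspace of $C[-R,R]$. The Hahn–Banach and Riesz representation theorems give the required measure $\sigma$. ∎
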